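# Linear system security over finite alphabets: exact limits for detection, correction and stabilization under sensor attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time linear time-invariant system whose initial state, disturbance and measurement noise have known bounds. Each sensor transmits one symbol from a finite alphabet per time step, and an adversary captures up to $t$ sensors. We define a finite-alphabet security index $d_0$ and prove that bounded-error attack detection is possible exactly when $t<d_0$, and correction exactly when $2t<d_0$. Feedback changes the answer. A stabilizable plant can be kept bounded exactly when $t<d_0$ and $2t<\delta_+$, where $\delta_+$ is the ordinary security index of its unstable part. Memoryless time-invariant quantizers suffice for this. If the adversary can also alter $\tau$ freely chosen symbols at every step, the exact condition for stabilization is a sphere-packing bound together with $2(t+\tau)<\delta_+$. The results hold for every Jordan structure and sensor placement. They are existence results, with no claim of computational efficiency.

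## I. Introduction

Measurements in a networked control system reach the controller as digital symbols. Redundancy among the sensors then has two jobs: to carry enough information to keep up with an unstable plant, and to outweigh the sensors that an adversary has captured. This paper determines exactly when it can do both.

For real-valued outputs, resilience is governed by one number. Tang, Kuijper, Chong, Mareels and Leckie [1], building on [2], study the *security index* $\delta$, the least number of nonzero components of a nonzero output trajectory. Attacks on $t$ sensors are detectable if $t<\delta$ and correctable if $2t<\delta$. Equivalent observability conditions appear in [3], [4], and bounded noise is treated in [5]. The conclusions of [1] ask for a theory covering noise, inputs and finite alphabets.

Without attacks, the limits imposed by finite alphabets are given by the data-rate theorem [6], [7]. Versions for several sensors were obtained under structural assumptions on the plant [8], [9]. Data rates under denial of service, where messages are lost but not falsified, are studied in [10].

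We give necessary and sufficient conditions for detection, correction and stabilization when the sensors have finite alphabets and some of them lie. To our knowledge, no such conditions were known. They are simplest for a maximally secure system, in which every sensor observes every mode. Suppose that there are $N$ sensors with $q$ symbols each and that the noise is bounded. Suppose also that some eigenvalue has modulus at least one, and let $\mathsf M$ be the product of all such moduli.

| Task | Possible if and only if |
|---|---|
| Detection, $t$ captured sensors | $q^{N-t}>\mathsf M$ |
| Correction, $t$ captured sensors | $q^{N-2t}>\mathsf M$ |
| Stabilization, $t$ captured sensors | $q^{N-t}>\mathsf M$ and $N>2t$ |
| Stabilization, $\tau$ altered symbols per step | $q^{N}>\mathsf M\sum_{j\le\tau}\binom Nj(q-1)^j$ and $N>2\tau$ |

The last two rows assume a stabilizable plant. A captured sensor thus costs the data rate of two sensors in open loop, but of only one in closed loop. The controller obtains this gain by moving the plant so as to put questions to the sensors. For a general system there is one rate inequality for each unstable sub-behaviour.

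Sections II and III fix the notation and the problem. Section IV states the main theorems and proves necessity. Section V computes the indices from a kernel representation. Section VI constructs the quantizers. Section VII proves sufficiency and discusses the closest earlier work. Examples and conclusions follow in Sections VIII and IX.

## II. Notation

- $[N]=\{1,\dots,N\}$, and $\bar J=[N]\setminus J$. Logarithms have base 2, and $\sigma$ is the forward shift.
- States carry a Euclidean norm, and vectors of measurements carry the maximum norm. Floors act componentwise.
- For $A\in\mathbb R^{n\times n}$, write $\mathbb R^n=X\oplus X^-$. Here $X$ belongs to the eigenvalues of modulus at least one, and $X^-$ to the others. We assume $X\ne0$, since otherwise all our problems are trivial.
- An *invariant subspace* is an $A$-invariant subspace $V\subseteq X$. Its entropy is $h(V)=\log|\det(A|_V)|$, with $h(0)=0$. The function $h$ is nonnegative, is monotone and takes finitely many values.
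- Sensor $i$ has output row $C_i$, and $\operatorname{supp}V=\{i:C_iV\neq0\}$.
- $O_i$ is the matrix with rows $C_i,C_iA,\dots,C_iA^{n-1}$, and $U_i=X\cap\ker O_i$. On $X$, the seminorms $|O_ix|$ and $\operatorname{dist}(x,U_i)$ are equivalent.
- For $I\subseteq J\subseteq[N]$, put $V(J,I)=\bigcap_{i\in J\setminus I}U_i$, an empty intersection being $X$. For $x\in X$, linear algebra gives
$$\operatorname{dist}(x,V(J,I))\le c\max_{i\in J\setminus I}\operatorname{dist}(x,U_i).\tag{1}$$
- Sensor $i$ has alphabet $\mathbb Z_{q_i}$, with $q_i\ge2$. Let $2^{-\rho_\tau(I)}$ be the fraction of words in $\prod_{i\in I}\mathbb Z_{q_i}$ that have at most $\tau$ nonzero entries. Then $\rho_\tau$ is monotone in $I$, $\rho_\tau(\emptyset)=0$, and $\rho_0(I)=\sum_{i\in I}\log q_i$.

## III. Problem statement

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\quad i\in[N].$$
A *run* is a trajectory with $|x(0)|,|w(k)|,|v_i(k)|\le1$. Other positive bounds give the same results.

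Sensor $i$ sends a symbol $s_i(k)\in\mathbb Z_{q_i}$ that depends only on $k$ and $y_i(0),\dots,y_i(k)$. The sensors do not communicate with each other and are not told the input. The receiver obtains a word $r(k)$ and acts causally on these words. All designs are deterministic and known to the adversary.

**Definition III.1 (Attack).** In a *$(t,\tau)$-attack* there is a fixed set $S$ of at most $t$ *captured* sensors such that, at each time $k$, we have $r_i(k)\ne s_i(k)$ for at most $\tau$ indices $i\notin S$. These indices may change with $k$.

**Definition III.2 (Detection and correction).** Let $u=0$. A class of attacks is *correctable* if some design produces estimates $\hat x(k)$ with $|\hat x(k)-x(k)|$ bounded uniformly over times, runs and attacks. It is *detectable* if some design achieves such a bound until it first raises an alarm, and never raises an alarm in the absence of an attack.

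**Definition III.3 (Stabilization).** The system is *securely stabilizable* against a class of attacks if some choice of encoders and controller bounds $|x(k)|$ uniformly over times, runs and attacks.

## IV. Feasibility of detection, correction and stabilization

The security index of the unstable part of the system is
$$\delta_+=\min\{|\operatorname{supp}V|:V\ne0\text{ invariant}\}.$$

**Definition IV.1 (Finite-alphabet security index).** A set $J\subseteq[N]$ is *$\tau$-sufficient* if
$$\rho_\tau(J\cap\operatorname{supp}V)>h(V)\quad\text{for every invariant }V\neq0.$$
The index $d_\tau$ is the least size of a set $S$ for which $\bar S$ is not $\tau$-sufficient.

Always $d_\tau\le\delta_+$. If every $q_i$ exceeds $2^{h(X)}$, then $d_0=\delta_+$. Since $J\cap\operatorname{supp}V(J,I)\subseteq I$, every $\tau$-sufficient set $J$ satisfies
$$\rho_\tau(I)>h(V(J,I))\quad\text{whenever }I\subseteq J\text{ and }V(J,I)\ne0.\tag{2}$$

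**Theorem IV.2 (Detection and correction).** The $(t,0)$-attacks are detectable if and only if $t<d_0$. They are correctable if and only if $2t<d_0$.

**Theorem IV.3 (Stabilization).** Let $(A,B)$ be stabilizable. The system is securely stabilizable against $(t,\tau)$-attacks if and only if
$$t<d_\tau\qquad\text{and}\qquad 2(t+\tau)<\delta_+.\tag{3}$$
When (3) holds, the controller can be a finite automaton, and each sensor can be a time-invariant quantizer of its last $n$ samples. If $\tau=0$, each sensor can be a static quantizer $s_i(k)=\phi_i(y_i(k))$ with finitely many thresholds.

We prove necessity now and sufficiency in Section VII.

**Lemma IV.4.** Suppose that $\bar S$ is not $\tau$-sufficient, and fix any encoders and any controller. There is a received sequence $r$ with the following property. Consider the runs whose sent words differ from $r(0),\dots,r(k)$ in at most $\tau$ positions outside $S$ at each time. Their states at time $k$ form a set whose diameter tends to infinity with $k$.

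*Proof.* Choose an invariant $V\ne0$ such that $I=\operatorname{supp}V\setminus S$ has $\rho_\tau(I)\le h(V)$. Use only runs with $v=0$ and with $x(0)$ and all $w(k)$ in the open unit ball $\mathbb B$ of $V$.

We construct $r$ inductively. The words before time $k$ determine the response $\bar x(k)$ to the input, and $z(k)=x(k)-\bar x(k)$ lies in $V$. Sensors outside $\operatorname{supp}V$ see only $\bar x$, so their symbols at time $k$ are already determined. Outside $S\cup I$ we let $r_i(k)$ equal these symbols. On $S$ we fix $r_i(k)$ arbitrarily.

Let $Z_k$ be the set of values $z(k)$ of the runs that are compatible with $r(0),\dots,r(k-1)$. For each word $a$ on $I$, let $Z_k^a$ be the set of values from those runs whose symbols on $I$ at time $k$ differ from $a$ in at most $\tau$ places. Every point of $Z_k$ lies in at least a fraction $2^{-\rho_\tau(I)}$ of the sets $Z_k^a$. Hence some $a$ satisfies
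$$\operatorname{vol}\overline{Z_k^a}\ge2^{-\rho_\tau(I)}\operatorname{vol}Z_k,$$
where the bar denotes closure and volume is taken in $V$. Set $r_I(k)=a$.

Then $Z_{k+1}=A\overline{Z_k^a}+\mathbb B$, which is open. With $p=\dim V$, the Brunn–Minkowski inequality and $h(V)\ge\rho_\tau(I)$ give
$$(\operatorname{vol}Z_{k+1})^{1/p}\ge(\operatorname{vol}Z_k)^{1/p}+(\operatorname{vol}\mathbb B)^{1/p}.$$
So the diameters of the chosen sets $Z_k^a$ tend to infinity. ∎

*Proof of necessity in Theorem IV.2.* Take $|S|=d_0$ with $\bar S$ not $0$-sufficient. Lemma IV.4 gives pairs of runs that send the same symbols outside $S$ up to time $k$ and whose states at time $k$ are arbitrarily far apart.

If $t\ge d_0$, the adversary can make the first run look like the unattacked second run. No alarm may be raised, so detection fails.

If $2t\ge d_0$, split $S$ into two sets of size at most $t$. In the first run, let the first set imitate the second run. In the second run, let the second set imitate the first run. The received words coincide, so correction fails. ∎

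*Proof of necessity in Theorem IV.3.* If $t\ge d_\tau$, Lemma IV.4 excludes a uniform bound on the state.

If $2(t+\tau)\ge\delta_+$, choose an invariant $V\neq0$ whose support splits into sets $K_1,K_2$ of size at most $t+\tau$. The adversary can control either set at all times. Admissible disturbances drive a zero-input trajectory $z(k)\in V$ arbitrarily far from the origin.

Compare two runs. In the first, $x=\bar x$ and the sensors in $K_1$ are made to encode $y_i+C_iz$. In the second, $x=\bar x+z$ and the sensors in $K_2$ are made to encode $y_i-C_iz$. By induction the received words and the inputs coincide. The states differ by $z$, so no uniform bound exists. ∎

## V. Computation of the security indices

Suppose for the next theorem that $(A,C)$ is observable. Let $R(\sigma)y=0$, with $R(\xi)$ square and nonsingular, describe the noise-free zero-input behaviour. Write $R_K(\xi)$ for the columns indexed by $K$. By [1, Theorem V.1], $\delta$ is the least $|K|$ for which $R_K$ has no polynomial left inverse. The new indices measure by how much this property fails.

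Let $a_K$ be the monic greatest common divisor of the maximal minors of $R_K$, with $a_\emptyset=1$. Let $\mathsf M(a_K)$ be its Mahler measure, the product of $\max(1,|\lambda|)$ over its roots. Call $K$ *critical* if $a_K$ has a root of modulus at least one.

**Theorem V.1.** The index $\delta_+$ is the least size of a critical set, and
$$d_\tau=\min\{|S|:\rho_\tau(K\setminus S)\le\log\mathsf M(a_K)\text{ for some critical }K\}.$$

*Proof.* Unimodular row operations reduce $R_K$ to a square matrix with determinant $a_K$, stacked on zero rows. Hence $a_K$ is the characteristic polynomial of $\sigma$ on the trajectories supported in $K$ [11]. By observability, this is also the characteristic polynomial of $A$ on $\bigcap_{i\notin K}\ker O_i$.

Thus $V_K=V([N],K)$ is nonzero exactly when $K$ is critical, and $h(V_K)=\log\mathsf M(a_K)$. Now $\operatorname{supp}V_K\subseteq K$, and every invariant $V$ lies in $V_{\operatorname{supp}V}$. Both formulas follow from the monotonicity of $h$ and $\rho_\tau$. ∎

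For a maximally secure system, every invariant $V\ne0$ has full support. Only $V=X$ then matters in Definition IV.1, which gives the table in Section I.

## VI. Quantizer design

This section constructs quantizers whose outputs confine the state to a bounded number of small balls. We need three lemmas.

**Lemma VI.1 (Covering).** Let $F$ be a linear map whose eigenvalues have modulus at least one. Let $V$ be an $F$-invariant subspace and let $c\ge1$. For $L\geq2$, the set
$$\{x:|F^{-L}x-a|\le c,\ \operatorname{dist}(x-a',V)\le c\}$$
can be covered by $L^{O(1)}|\det(F|_V)|^L$ unit balls, uniformly in $a$ and $a'$.

*Proof.* Translating a point of the set to the origin reduces us to $a=a'=0$, with $2c$ in place of $c$. The Jordan form gives $\|F^{-L}\|\le L^{O(1)}$. Every point of the set is within $2c$ of
$$P=\{z\in V:|F^{-L}z|\le2c(1+\|F^{-L}\|)\}.$$

Take a maximal $1$-separated subset of $P$. The open balls of radius $1/2$ in $V$ about its points are disjoint. The map $F^{-L}$ sends them into a ball of radius $L^{O(1)}$ and divides their volumes by $|\det(F|_V)|^L$. This bounds the number of points. The balls of radius $2c+1$ about them cover the set, and each is covered by $O(1)$ unit balls. ∎

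Call $A$ *nondegenerate* if no ratio of two distinct eigenvalues of $A|_X$ is a root of unity.

**Lemma VI.2 (Persistence).** Let $F=\mu A|_X$ with $\mu>1$, and give $X$ a Euclidean norm in which $\|F^{-1}\|\le1$. Suppose that $G_i=O_i$, or that $G_i=C_i$ and $A$ is nondegenerate. Then $\operatorname{dist}(F^kx,U_i)$ is nondecreasing in $k$. Moreover, for every $\beta>0$ there are $b$ and $W$ such that
$$\operatorname{dist}(x,U_i)>b\quad\Longrightarrow\quad\#\{0\le k<W:|G_iF^kx|\le3\}\le\beta W.$$

*Proof.* Monotonicity follows from $FU_i=U_i$ and $\|F^{-1}\|\le1$. It settles the case $G_i=O_i$.

In the other case, for every $p\ge1$ the function $z\mapsto z^p$ is injective on the spectrum of $F$ and has nonzero derivative there. By the holomorphic functional calculus, $F$ is a polynomial in $F^p$. So $(F^p,C_i)$ has unobservable subspace $U_i$, and for some constant $c_p$,
$$\operatorname{dist}(x,U_i)\le\operatorname{dist}(F^ax,U_i)\le c_p\max_{0\le l<n}|C_iF^{a+lp}x|\qquad(a\ge0).$$

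By Szemerédi's theorem [12], there is a $W$ such that every subset of $\{0,\dots,W-1\}$ with more than $\beta W$ elements contains an $n$-term arithmetic progression. Take $b=3\max_{p\le W}c_p$. ∎

The next lemma removes degeneracy when $\tau=0$. The *$p$-fold lift* of the system has matrix $A^p$ and sensors $(i,j)$, $0\le j<p$, with rows $C_iA^j$ and alphabets $\mathbb Z_{q_i}$.

**Lemma VI.3 (Lifting).** If $J$ is $0$-sufficient, then $J\times\{0,\dots,p-1\}$ is $0$-sufficient for the $p$-fold lift.

*Proof.* For an $A^p$-invariant subspace $V\subseteq X$, put
$$f(V)=\sum_{i\in J}\#\{0\le j<p:C_iA^jV\ne0\}\log q_i-\log|\det(A^p|_V)|.$$
Each indicator in the sum is submodular in $V$, and the determinant term is modular. Therefore
$$f(V+V')+f(V\cap V')\le f(V)+f(V').$$
Also $f(AV)=f(V)$, because $A^pV=V$.

Suppose that $f\le0$ on some nonzero subspace. The function $f$ takes finitely many values and $f(0)=0$. So a minimizer $V$ of largest dimension is nonzero and has $f(V)\le0$. By submodularity, $V+AV$ is also a minimizer, which forces $AV=V$. But then
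$$f(V)=p\,[\rho_0(J\cap\operatorname{supp}V)-h(V)]>0,$$
a contradiction. ∎

From now on, put $(\omega,G_i)=(1,C_i)$ if $\tau=0$, and $(\omega,G_i)=(n,O_i)$ if $\tau>0$.

**Theorem VI.4 (Localization).** There is an integer $\ell$ with the following property. For every $\varepsilon>0$ there are a horizon $T$, a tolerance $\nu>0$ and maps $\psi_{ik}:\mathbb R^\omega\to\mathbb Z_{q_i}$, $0\le k<T$, each constant on the cells of a cubical grid, such that the following holds.

Let $J$ be $\tau$-sufficient and let $r(0),\dots,r(T-1)$ be any words. Consider all $e\in X$ with $|e|\le1$ for which there are $|v_{ik}|\le\nu$ satisfying
$$\#\{i\in J:\psi_{ik}(G_iA^ke+v_{ik})\ne r_i(k)\}\le\tau\quad\text{for all }k<T.\tag{4}$$
Then the points $A^Te$ can be covered by $\ell$ balls of radius $\varepsilon$.

It is essential that $\ell$ does not depend on $\varepsilon$. By rescaling, the statement is unaffected by the choice of norm or of the radius of the initial ball.

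*Proof.* If $\tau=0$, choose $p$ divisible by the order of every root of unity that is a ratio of eigenvalues. Then $A^p$ is nondegenerate. By Lemma VI.3 it suffices to treat the lift, whose sensor $(i,j)$ at time $k$ is sensor $i$ at time $pk+j$. We may therefore assume that Lemma VI.2 applies.

*Step 1: constants.* Put $F=\mu A|_X$ and $H(J,I)=\log|\det(F|_{V(J,I)})|$. By (2), we can choose $\mu>1$ close to one, and $\beta,\gamma>0$, such that
$$(1-\beta)\rho_\tau(I)\ge H(J,I)+\gamma\tag{5}$$
whenever $J$ is $\tau$-sufficient and $V(J,I)\neq0$. Use a Euclidean norm in which $\|F^{-1}\|\le1$.

Let $H_*=\log|\det F|$ and $Q=\prod_iq_i$. Choose integers $m_0$, $m>m_0$ and $\kappa\geq2$, in this order, with
$$m_0\gamma\ge H_*+1,\qquad\mu^m>\|F\|^{m_0},\qquad\kappa>m(H_*+\log Q).$$
Take $b,W$ from Lemma VI.2 with $\beta/(N\kappa^2)$ in place of $\beta$, valid for all sensors.

By Ramsey's theorem, choose $\ell$ so that every colouring of the pairs of an $\ell$-element set with $2^{Nm}$ colours has a monochromatic $\kappa$-element subset. Finally, let $T=mL$, where $L$ is a large multiple of $W$. All constants so far are independent of $L$.

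*Step 2: cells.* Choose offsets $\theta_{ik}\in\mathbb R^\omega$ such that no $e\in X$ makes more than $n$ of the scalar coordinates of the vectors $G_iF^ke+\theta_{ik}$ integers. Almost every choice works, because any $n+1$ linear forms on $X$ are dependent. By compactness there is a $\nu_0\in(0,1/2)$ such that, for $|e|\le1$, at most $n$ coordinates are within $\nu_0$ of an integer.

A *path* is a pair $(e,v)$ with $|e|\le1$ and $|v_{ik}|\le\nu_0$. Its *itinerary* is the array of cells
$$z_{ik}=\lfloor G_iF^ke+\theta_{ik}+v_{ik}\rfloor.$$

The paths with $F^Te$ in a given unit ball have only $O(T^{2n})$ itineraries. Indeed, since $\|F^{k-T}\|\le1$, each coordinate ranges over an interval of bounded length. The noise-free itinerary is therefore determined by membership of $e$ in $O(T)$ half-spaces, which allows $O(T^n)$ patterns. The noise changes at most $n$ coordinates, each by one.

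Give each cell $z$ of each pair $(i,k)$ an independent uniform label $\chi_{ik}(z)\in\mathbb Z_{q_i}$. Set
$$\psi_{ik}(Y)=\chi_{ik}(\lfloor\mu^kY+\theta_{ik}\rfloor),\qquad\nu=\nu_0\mu^{-T}.$$
After rescaling its noise, every pair $(e,v)$ in (4) is a path. We say that a path *matches* $r$ if its labels on $J$ differ from $r(k)$ in at most $\tau$ places at each time.

*Step 3: types.* Fix a $\tau$-sufficient $J$. The *type* of two paths with initial points $e,e'$ is $(I_1,\dots,I_m)$, where
$$I_j=\{i\in J:\operatorname{dist}(F^{jL}(e-e'),U_i)>b\}.$$
These sets increase with $j$. By (1), the vector $F^{jL}(e-e')$ is within $cb$ of $V(J,I_j)$.

Call the type, and the pair of paths, *far* if $V(J,I_{m-m_0})\ne0$. A pair that is not far satisfies
$$|A^T(e-e')|\le cb\,(\|F\|^{m_0}\mu^{-m})^L,\tag{6}$$
which is less than $\varepsilon$ for large $L$. A path is not far from itself, since $V(J,\emptyset)=0$ by (2).

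*Step 4: counting.* Fix a far type. We count the $\kappa$-tuples of itineraries that come from $\kappa$ paths in which every pair has this type.

By Lemma VI.1 with $V=X$, the point $F^Te^1$ of the first path lies in one of $2^{TH_*+o(L)}$ unit balls. Fix this ball and write its centre as $F^Tg$. Then $|F^k(e^1-g)|\le1$ for $0\le k\le T$. So each of the $\kappa$ paths satisfies
$$\operatorname{dist}(F^{jL}(e-g),V(J,I_j))\le cb+1\qquad(1\le j\le m).$$

Start from $|e|\le1$ and apply Lemma VI.1 successively for $j=1,\dots,m$. This places $F^Te$ in one of $2^{L\sum_jH(J,I_j)+o(L)}$ unit balls, which depend only on $g$ and the type. By Step 2, the number of tuples is at most
$$2^{\,TH_*+\kappa L\sum_{j=1}^mH(J,I_j)+o(L)}.\tag{7}$$

*Step 5: probability.* Fix one such tuple and let $1\le j<m$. By Lemma VI.2, at least $(1-\beta)L$ times $k\in[jL,(j+1)L)$ have
$$|G_iF^k(e-e')|>3$$
for all $i\in I_j$ and all pairs of paths in the tuple. At such a time the $\kappa$ paths occupy distinct cells at every sensor of $I_j$. Their words of labels on $I_j$ are therefore independent and uniform. They lie in a common Hamming ball of radius $\tau$ with probability at most $Q\,2^{-\kappa\rho_\tau(I_j)}$.

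Labels at different times are independent. So the probability that all $\kappa$ paths match some common $r$ is at most
$$Q^T\,2^{-\kappa(1-\beta)L\sum_{j=1}^{m-1}\rho_\tau(I_j)}.\tag{8}$$

The difference $(1-\beta)\rho_\tau(I_j)-H(J,I_j)$ is always nonnegative. By (5), it is at least $\gamma$ for $m-m_0\le j<m$. Hence
$$(1-\beta)\sum_{j<m}\rho_\tau(I_j)-\sum_{j\le m}H(J,I_j)\ge m_0\gamma-H_*\ge1.$$
The product of (7) and (8) is thus at most $2^{L(m(H_*+\log Q)-\kappa)+o(L)}$, which tends to zero. There are boundedly many sets $J$ and types. For large $L$ we can therefore fix labels for which no such tuple matches a common $r$.

*Step 6: conclusion.* By the choice of $\ell$, no $\ell$ pairwise far paths match the same $r$. Take a maximal family of pairwise far paths that match $r$. Every path that matches $r$ fails to be far from some member of this family, and (6) gives the covering. ∎

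## VII. Detection, correction and stabilization algorithms

### A. Attack detection and correction

Let $u=0$. Choose a block length $L>n$ and a cell size $\Delta$. In block $j$, sensor $i$ forms
$$Z_i(j)=\lfloor\Delta^{-1}(y_i(jL),\dots,y_i(jL+n-1))\rfloor\in\mathbb Z^n.$$
It uses the remaining $L-n$ symbols of the block to send
$$\lfloor M_i\{\theta_i\cdot Z_i(j)\}\rfloor,\qquad M_i=q_i^{L-n}.$$
Here braces denote the fractional part, and $\theta_i\in[0,1)^n$ is fixed.

**Algorithm 1.** At time $k$:

1. For detection, find a run whose symbols so far equal the received ones at all sensors. Raise an alarm if there is none.
2. For correction, find a run for which this holds at $N-t$ or more sensors.
3. Return the state of that run at time $k$.

**Theorem VII.1.** There are $L$, $\Delta$, $\theta_i$ and a constant $c$ such that any two runs whose symbols agree on a $0$-sufficient set up to time $k$ have states within $c$ of each other at time $k$.

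*Proof.* Choose $c_0\ge2$ such that, for all $I\subseteq J$ and $e\in X$, the bounds $|O_ie|\le3$ for $i\in J\setminus I$ imply $\operatorname{dist}(e,V(J,I))\le c_0$.

Let $J$ be $0$-sufficient and suppose $V(J,I)\ne0$. Let $\mathcal D(J,I)$ consist of the tuples $(D_i)_{i\in I}$ of nonzero integer vectors for which some $e\in X$ satisfies
$$|A^{-L}e|\le c_0+2,\qquad\operatorname{dist}(e,V(J,I))\le c_0,\qquad|D_i-O_ie|\le3\quad(i\in I).$$
Here inverses are taken on $X$. By Lemma VI.1, $|\mathcal D(J,I)|\le L^{O(1)}2^{Lh(V(J,I))}$.

Choose the $\theta_i$ independently and uniformly. For a fixed tuple, the probability that every $\theta_i\cdot D_i$ is within $1/M_i$ of an integer is at most $\prod_{i\in I}2/M_i$, which is $O(2^{-L\rho_0(I)})$. By (2) and a union bound, for large $L$ we can fix the $\theta_i$ so that this happens for no tuple in any $\mathcal D(J,I)$.

The component of the state in $X^-$ is uniformly bounded. Let $x^+$ be the component in $X$. Choose $\Delta$ to exceed, over all runs, the norms of

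- $x^+(0)$;
- $x^+((j-1)L)-A^{-L}x^+(jL)$;
- $(y_i(jL),\dots,y_i(jL+n-1))-O_ix^+(jL)$.

Take two runs. Let $\Delta e_j$ be the difference of their values $x^+(jL)$, so that $|e_0|\le c_0$. Suppose that $|e_{j-1}|\le c_0$ and that their messages in block $j$ agree on $J$. Let $D_i$ be the difference of their vectors $Z_i(j)$, and put $I=\{i\in J:D_i\ne0\}$. Then
$$|D_i-O_ie_j|\le3,\qquad|A^{-L}e_j|\le c_0+2,\qquad\operatorname{dist}(e_j,V(J,I))\le c_0.$$

Equal messages put $\theta_i\cdot D_i$ within $1/M_i$ of an integer. If $V(J,I)$ were nonzero, this would contradict the choice of the $\theta_i$. So $V(J,I)=0$ and $|e_j|\le c_0$.

By induction this bound holds for every completed block. It therefore holds at a time fewer than $2L$ steps before $k$, and the difference grows by a bounded amount in that interval. ∎

*Proof of sufficiency in Theorem IV.2.* The run selected by Algorithm 1 and the true run send the same symbols outside at most $t$ sensors for detection, and at most $2t$ sensors for correction. Under the respective hypotheses, the remaining sensors form a $0$-sufficient set, and Theorem VII.1 applies. Without an attack the true run is always available, so there is no false alarm. ∎

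### B. Secure stabilization

Assume (3). Discard all sensors with $C_iX=0$, which changes neither $d_\tau$ nor $\delta_+$.

By stabilizability, the reachable subspace contains $X$. So $C_i(\lambda\mathbb I-A)^{-1}B$ is a nonzero rational function for each $i$. Choose a real $\lambda_\star\ge2$ that is not an eigenvalue, and a vector $u_\star$, such that
$$x_\star=(\lambda_\star\mathbb I-A)^{-1}Bu_\star\quad\text{satisfies}\quad C_ix_\star\ne0\ \text{ for all }i.$$
The vector $x_\star$ is reachable, and the input $\Gamma\lambda_\star^ju_\star$ takes $\Gamma\lambda_\star^jx_\star$ to $\Gamma\lambda_\star^{j+1}x_\star$. We call these points, for $j=0,1,\dots$, the *reference trajectory*. Its amplitude $\Gamma$ is chosen below. Any two reachable points can be joined in $n$ steps.

The controller works in cycles of fixed length. In a cycle that starts at time $k_0$, write
$$x=\bar x+e+\zeta,\qquad e\in X,\quad\zeta\in X^-,$$
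where $\bar x$ is the response to the inputs of this cycle, with $\bar x(k_0)=0$. Put $e^\circ(k)=A^{k-k_0}e(k_0)$.

Sensor $i$ quantizes $Y_i(k)=(y_i(k),\dots,y_i(k+\omega-1))$ and sends $\phi_i(Y_i(k))$ at time $k+\omega-1$. Suppose that $\bar x$ is at point $j$ of the reference trajectory at time $k$ and follows it for $\omega-1$ more steps. Its contribution to $Y_i(k)$ is then
$$o_{ij}=\Gamma\,(C_ix_\star)\,(\lambda_\star^j,\dots,\lambda_\star^{j+\omega-1}).$$
We call $j$ an *address*. We will store a *query* $\psi_{ij}$ at each of finitely many addresses, so that the sensor answers $\psi_{ij}(Y_i(k)-o_{ij})$.

Apply Theorem VI.4 with initial radius $\|A^n\|$ and with an $\varepsilon$ to be fixed below. Store its maps at addresses $0,\dots,T-1$. Put
$$\ell'=\ell\binom Nt,\qquad c_1=1+\max\{\|G_iA^l\|:i\in[N],\ 0\le l\le n(\ell'+4)\}.$$

**Algorithm 2 (one cycle).**

1. *Localize.* Steer $\bar x$ to $\Gamma x_\star$ in $n$ steps. Follow the reference trajectory and collect the answers at addresses $0,\dots,T-1$. Put $k_1=k_0+n+T$.
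2. *List.* For every $J$ with $|\bar J|=t$, take the $\ell$ centres given by Theorem VI.4. This gives a list of $\ell'$ candidates in $X$ for $e^\circ(k_1)$.
3. *Vote.* Steer $\bar x$ in $n$ steps to a block of $n\ell'$ consecutive addresses reserved for this list, and follow the reference trajectory through it. Each candidate $a$ has $n$ consecutive queries, which ask whether
$$|Y_i(k)-o_{ij}-G_iA^{k-k_1}a|\le c_1\varepsilon.$$
 If $\omega=1$, a sensor *endorses* $a$ by answering yes to all $n$ queries. Otherwise it does so by answering yes to the first. Select a candidate $a$ with at least $N-t-\tau$ received endorsements.
4. *Cancel.* Steer $\bar x$ in $n$ steps to $-A^{k_2-k_1}a$, where $k_2$ is the end of the cycle.

There are finitely many possible lists, so finitely many addresses are needed. The value of $k-k_1$ in step 3 is determined by the address. Also $k_2-k_1\le n(\ell'+4)$, whatever the value of $T$.

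*Proof of sufficiency in Theorem IV.3.* First suppose that $|e(k_0)|\le1$ and that $w$, $v$ and $\zeta$ are bounded by some $\nu'\le1$ during the cycle. We show that, for suitable $\varepsilon$ and $\nu'$, the next cycle also starts with $|e|\le1$.

*The sensors answer the intended queries.* Whenever address $j$ is in use, $|Y_i(k)-o_{ij}|$ is at most a constant $\Lambda$ that does not depend on $\Gamma$. Choose $\Gamma$ so large that, for each $i$, the cubes $\{Y:|Y-o_{ij}|\le\Lambda\}$ are disjoint. Define $\phi_i(Y)=\psi_{ij}(Y-o_{ij})$ on the $j$th cube, and $\phi_i(Y)=0$ elsewhere. This quantizer is time-invariant. When $\omega=1$, it is a step function with finitely many thresholds.

Given $\varepsilon$, and hence $T$ and $\nu$, choose $\nu'$ so small that
$$|Y_i(k)-o_{ij}-G_ie^\circ(k)|\le\min(\nu,\varepsilon)$$
at every query, and $|e(k)-e^\circ(k)|\le\varepsilon$ throughout the cycle.

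*The list contains a good candidate.* Every $J$ in step 2 is $\tau$-sufficient, because $t<d_\tau$. One of them contains no captured sensor. For this $J$, the point $e^\circ(k_0+n)$ satisfies (4). Hence some candidate is within $\varepsilon$ of $e^\circ(k_1)$.

*The vote selects a good candidate.* Every sensor endorses the candidate just found. At most $t+\tau$ endorsements of any one candidate are misreported: either $\tau=0$, or the endorsements are all sent at the same time. So step 3 selects some candidate $a$.

At least $N-2(t+\tau)$ sensors truly endorse $a$. Each of them satisfies
$$|O_iA^l(e^\circ(k_1)-a)|\le(c_1+1)\varepsilon,$$
where $k_1+l$ is the time of the first query about $a$. The intersection of their subspaces $U_i$ is invariant, and its support has size at most $2(t+\tau)<\delta_+$. This intersection is therefore zero. Since $A$ is invertible on $X$, it follows that $|e^\circ(k_1)-a|\le c_2\varepsilon$.

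The next cycle starts with unstable component $e(k_2)-A^{k_2-k_1}a$, whose norm is at most $c_3\varepsilon$. The constants $c_1,c_2,c_3$ depend on $\ell'$, but not on $\varepsilon$ or $T$. Taking $\varepsilon=1/c_3$ proves the claim.

*Scaling.* Every cycle ends with $\bar x\in X$. Thus $\zeta$ passes unchanged from one cycle to the next, is driven only by $w$, and is bounded by a constant independent of the design. Multiply all inputs and quantizer thresholds by a factor $\Delta$ so large that $|e(0)|\le\Delta$ and that $w,v,\zeta$ are bounded by $\nu'\Delta$.

By induction, every cycle starts with $|e|\le\Delta$. Only finitely many input sequences can occur in a cycle, so the state is uniformly bounded. The controller needs to remember only its position in the cycle and the symbols received during it. ∎

### C. Comparison with the literature

The closest information-theoretic work is that of Kosut and Tong [13] on distributed source coding with Byzantine sensors. They treat memoryless random sources with vanishing error probability, and show that randomized and variable-rate codes improve on deterministic fixed-rate ones. Theorem IV.2 is a counterpart of their deterministic fixed-rate region for a causal, worst-case problem with an unstable source. Its proof adapts the binning idea of Slepian and Wolf [14].

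For a single encoder and a noisy channel, Matveev and Savkin [15] related bounded estimation to Shannon's zero-error capacity [16], and stabilization to the zero-error capacity with feedback. The method of forming a short list and then resolving it belongs to that theory [16], [17]. Theorem IV.3 gives an explicit answer for many separate encoders, each of which sees only part of the state and may be captured.

Signalling through the plant and random labelling of quantizer cells both appear in Sahai and Mitter [18]. The use of the Brunn–Minkowski inequality in Lemma IV.4 follows [7].

The vote in Algorithm 2 checks each candidate against the sensors. It differs from the plurality vote among subset observers in [1, Algorithm 3], which can fail for some of the observers that the arXiv version of [1] permits. In the notation used there, take $D(\xi)=\xi-1$ and $M(\xi)=(1,1,1,0,0)^T$, so that $\delta=3$. Let the observer of each three-element subset read its lowest-numbered sensor. All the Bézout identities hold, but six of the ten observers read sensor 1. An attack on that sensor alone wins the vote.

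## VIII. Examples

### A. Example 1

Let $x(k+1)=\lambda x(k)+u(k)+w(k)$ with $|\lambda|\ge1$, and let $2t+1$ one-bit sensors measure $x$. Attacks on $t$ sensors are correctable exactly when $|\lambda|<2$. The plant is securely stabilizable against them exactly when $|\lambda|<2^{t+1}$. The gap between open and closed loop is thus exponential in $t$.

### B. Example 2

Let $A=4\mathbb I_2$ and $B=\mathbb I_2$, with eight one-bit sensors whose rows are pairwise independent. Then $\delta_+=7$. The complement of every set of $s$ sensors is $0$-sufficient exactly when $2^{7-s}>4$ and $2^{8-s}>16$. Hence $d_0=4$.

Three captured sensors can be detected, but only one can be corrected in open loop. Static one-bit quantizers nevertheless stabilize the plant against three captured sensors, the same number as with real-valued outputs.

### C. Example 3

Sensor memory cannot always be avoided when $\tau>0$. Let
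$$A=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad B=\mathbb I_2,$$
with two sensors measuring each coordinate. The system is maximally secure, and (3) holds for $(t,\tau)=(0,1)$ when the alphabets are large.

Two runs whose initial states differ along one axis continue to differ along one axis under the same input, and they separate exponentially. At each time only two memoryless sensors can distinguish them. Altering one of these symbols in each run makes the received words equal. So no design with memoryless sensors is secure.

## IX. Conclusions and future work

For linear systems with bounded noise and finite sensor alphabets, we have determined exactly when captured sensors can be detected or corrected, and when a stabilizable plant can be kept bounded despite captured sensors and moving symbol errors. The answers are given by the security index and by the entropies of the unstable sub-behaviours.

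The quantizers are obtained by the probabilistic method, the receivers use exhaustive search, and the bounds on the state are very large. Efficient designs and good performance bounds remain to be found. We have also not determined the exact condition for open-loop correction when $\tau>0$.

## References

[1] Z. Tang, M. Kuijper, M. Chong, I. Mareels and C. Leckie, "Linear system security—detection and correction of adversarial attacks in the noise-free case," arXiv:1711.05400, 2017.

[2] M. S. Chong and M. Kuijper, "Vulnerability of linear systems against sensor attacks—a system's security index," arXiv:1602.06594, 2016.

[3] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[4] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Automat. Control*, vol. 61, 2016.

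[5] C. Lee, H. Shim and Y. Eun, "On redundant observability: from security index to attack detection and resilient state estimation," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[6] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[7] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, "Feedback control under data rate constraints: an overview," *Proc. IEEE*, vol. 95, 2007.

[8] A. S. Matveev and A. V. Savkin, "Multirate stabilization of linear multiple sensor systems via limited capacity communication channels," *SIAM J. Control Optim.*, vol. 44, 2005.

[9] A. P. Johnston and S. Yüksel, "Stochastic stabilization of partially observed and multi-sensor systems driven by Gaussian noise under fixed-rate information constraints," arXiv:1209.4365, 2012.

[10] S. Feng, A. Cetinkaya, H. Ishii, P. Tesi and C. De Persis, "Data rates for stabilizing control under denial-of-service attacks," arXiv:1809.04892, 2018.

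[11] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*, Springer, 1998.

[12] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arith.*, vol. 27, 1975.

[13] O. Kosut and L. Tong, "Distributed source coding in the presence of Byzantine sensors," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

[14] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inform. Theory*, vol. 19, 1973.

[15] A. S. Matveev and A. V. Savkin, "Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels," *Int. J. Control*, vol. 80, 2007.

[16] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inform. Theory*, vol. 2, 1956.

[17] P. Elias, "Zero error capacity under list decoding," *IEEE Trans. Inform. Theory*, vol. 34, 1988.

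[18] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: scalar systems," *IEEE Trans. Inform. Theory*, vol. 52, 2006.
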